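# The Exact Cost of Blind Calibration for Sensors with Unknown Monotone Responses

Claude

*Autonomous unpublished manuscript*

***Abstract*— In blind calibration from random snapshots, an unknown gain costs each sensor one snapshot. We ask what an arbitrary unknown increasing response costs. For $m$ sensors, $p$ Gaussian snapshots and a signal in $\mathbb R^n$, we determine the minimax error up to universal constants for all $(m,n,p)$. We also find its exact asymptotics when $p\to\infty$ and $mp/n\to1$. At $mp=n$, where a calibrated array has no measurement to spare, the error is asymptotic to $(4\log p/(3p^2))^{1/6}$. A back-projection followed by one linear solve attains it. The matching lower bound rests on a Cramér–Rao inequality for Gaussian measures on polyhedral cones.**

## 1 Introduction

An array of uncalibrated sensors can learn its own errors by observing one signal through several random operators. Cambareri and Jacques [1, 2] showed this for the model $y_l=\mathrm{diag}(d)A_lx$, $l\in[p]$, with $m$ unknown positive gains. They work under the count $mp\ge n+m$, in which one snapshot pays for the gains.

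We ask what this price becomes if a sensor is only known to preserve order, as a positive gain does. We consider
$$y_{i,l}=\psi_i(a_{i,l}^\top x),\qquad i\in[m],\ l\in[p],\tag{1}$$
where $n,p\ge2$, $\|x\|=1$, and the known vectors $a_{i,l}\in\mathbb R^n$ are i.i.d. standard Gaussian. Each response $\psi_i$ is an unknown strictly increasing function, fixed throughout the snapshots. Counting unknowns is now uninformative, since every reading brings a new one. We therefore study the minimax error
$$\mathcal E^2:=\inf_{\hat x}\ \sup_{x,\psi_1,\dots,\psi_m}\mathbb E\|\hat x-x\|^2 .$$

Near $mp=n$, we prove that $\mathcal E$ is asymptotic to the unique positive root $\theta$ of
$$\theta^2=1-\frac{m\,(p-\kappa(\theta))}{n},\qquad \kappa(\theta):=\frac{\sqrt{2\log(e+p\theta)}}{\theta}.\tag{2}$$
A calibrated array has squared error $(1-mp/n)_+$. Thus, *at accuracy $\theta$, an unknown response costs $\kappa(\theta)$ snapshots*.

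Later guarantees for blind calibration, from linear least squares [3] to invex programs [4], keep the sensors linear. Message passing [5] allows a known parametric transfer function. The exact errors of [6] concern a known channel acting separately on each measurement.

For a common unknown response, the generalised Lasso [7] has error of order $\sqrt{n/(mp)}$, with a factor depending on the response. Comparing disjoint pairs of snapshots reduces (1) to one-bit sensing, whose rate is $n/(mp)$ up to logarithms [8]. Neither rate vanishes when $mp/n$ is bounded. The closest work we know is frame permutation quantisation [9]. It corresponds to $m=1$ and reports a squared error decaying as $p^{-4}$ in fixed dimension. To our knowledge, neither the joint dependence on $(m,n,p)$ nor the transition at $mp=n$ has been determined.

## 2 A Rank-Based Approach

Let $N:=mp$. The data reveal the ordering of the $p$ projections seen by each sensor. We denote these $m$ orderings by $\pi$ and the collection of sensing vectors by $A$. Sort the vectors of each sensor accordingly and stack them as the rows of $B\in\mathbb R^{N\times n}$. Sorting only involves their components along $x$, so
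$$B=zx^\top+G.\tag{3}$$
Here $z$ consists of $m$ independent vectors of $p$ normal order statistics. The matrix $G$ is standard Gaussian on $x^\perp$ and independent of $z$.

The mean $\bar z$ and covariance $\Sigma$ of $z$ depend only on $(m,p)$. Let $P$ be the orthogonal projector on $\bar z^\perp$, and let $\Lambda$ be the pseudo-inverse of $P\Sigma P$.

> **Algorithm 1: Blind Calibration from Orderings.**
> 1. Sort the sensing vectors to form $B$.
> 2. Back-project: $\xi_0:=B^\top\bar z/\|\bar z\|^2$.
> 3. Solve $(n\,\mathrm{Id}+B^\top\Lambda B)\,\xi=\xi_0$ and return $\hat x:=\xi/\|\xi\|$.

Step 2 is the initialisation of [1], applied after histogram matching [10]. Step 3 weights by the covariance of the order statistics, as in Lloyd's estimators of location and scale [11]. It exploits the fact that $z-\bar z$ lies mostly along a few slowly varying directions per sensor.

For the lower bound, let $\partial v\in\mathbb R^{m(p-1)}$ list the *gaps* of $v\in\mathbb R^N$, *i.e.*, its consecutive differences within each sensor. Given a deterministic partition of the gap indices into groups $I$, define
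$$\mathcal L:=\{v:\ (\partial v)_I=t_I(\partial z)_I\text{ for some scalars }t_I\},\qquad J(v):=\sum_I(|I|+3)\,t_I^2.\tag{4}$$
We regard the quadratic form $J$ as an operator on $\mathcal L$.

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\phi,\Phi$ are the standard normal density and distribution function. Positive constants $C,c$ may change from line to line.

## 3 Recovery Guarantees

We first reduce (1) to a Bayesian problem, although the responses are fixed before $A$ is drawn. This use of Ramsey's theorem follows [12]. All proofs are in the appendices.

**Proposition 1** (Only the Orderings Matter)**.** *If $x$ is uniform on the sphere, then $\mathcal E^2\ge\mathcal E_0^2:=\mathbb E\|x-\mathbb E[x|A,\pi]\|^2$.*

The posterior is supported on a cone. Its hard walls make the Fisher information infinite, so the van Trees inequality [13] does not apply. The following substitute does.

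**Proposition 2** (Cramér–Rao Inequality on a Cone)**.** *Let $D$ be a matrix, and let $X$ be a standard Gaussian vector conditioned on the event $u:=DX>0$, assumed to have positive probability. Partition the coordinates of $u$ into groups $I$. Let $S$ be block diagonal with blocks $u_Iu_I^\top/(|I|+3)$. If $S+DD^\top$ is almost surely invertible, then*
$$\mathrm{Cov}(X)\succeq\mathbb EV,\qquad V:=\mathrm{Id}-D^\top(S+DD^\top)^{-1}D.$$
*Moreover, for all $v$, and all $h$ satisfying $(Dh)_I=t_Iu_I$ on every group,*
$$v^\top Vv\ge2\langle v,h\rangle-\|h\|^2-\sum_I(|I|+3)t_I^2.\tag{5}$$

The error of Algorithm 1 is governed by $\mathrm{df}(\vartheta):=\mathrm{tr}\,\Sigma(\Sigma+\vartheta^2\mathrm{Id})^{-1}$, and the lower bound is governed by $J$. Both lead to $\kappa$.

**Proposition 3** (Degrees of Freedom of a Response)**.** *Let $p\to\infty$, $p\vartheta\to\infty$ and $\vartheta=O(p^{-1/4})$, with $m$ arbitrary.*

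*(i) We have $\mathrm{df}(\vartheta)\le(1+o(1))\,m\kappa(\vartheta)$.*

*(ii) For every $\eta>0$ there is a partition in (4) for which $\mathrm{tr}(\mathrm{Id}+\vartheta^2J)^{-1}\ge(1-\eta)\,m\kappa(\vartheta)$ with probability tending to one.*

Far above $mp=n$, elementary arguments suffice.

**Proposition 4** (Large Oversampling)**.** *We always have $\mathcal E\ge c\min\{1,n/(mp^2)\}$. If $mp\ge Cn$, any unit vector $\hat x$ with $\partial B\hat x\ge0$ satisfies $\mathbb E\|\hat x-x\|^2\le C\,(n/(mp^2))^2$.*

We can now state the main result.

**Theorem 1** (Exact Cost of Blind Calibration)**.** *Let $p\to\infty$ and $mp/n\to1$, with $m\ge1$ arbitrary, and let $\theta$ solve (2). Then $\mathcal E=(1+o(1))\,\theta$. Algorithm 1 attains this error for every signal and all responses.*

Write $q:=p-n/m$ for the number of surplus snapshots, and let $q_*:=(p\log p)^{1/3}$. Solving (2) gives
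$$\mathcal E\sim\Big(\frac{4\log p}{3p^2}\Big)^{1/6}\ \text{ if }q=0,\qquad \mathcal E\sim\frac{\sqrt{2\log(p/q)}}{q}\ \text{ if }q_*\ll q\ll p.$$
If $q_*\ll-q\ll p$, then $\mathcal E^2\sim1-mp/n$, and blindness costs nothing to first order.

**Theorem 2** (All Sample Sizes)**.** *For all $m\ge1$ and $n,p\ge2$, up to universal constants,*
$$\mathcal E\asymp\begin{cases}\sqrt{1-mp/n},&q\le-q_*,\\[2pt] (p^{-2}\log p)^{1/6},&|q|\le q_*,\\[2pt] \dfrac{n}{mp}\,\dfrac{\sqrt{\log(ep/q)}}{q},&q\ge q_*.\end{cases}$$

## 4 Conclusion

Random snapshots permit blind recovery under monotonicity alone, with vanishing error and no oversampling as $p\to\infty$. The single snapshot charged for a gain is replaced by $\kappa(\theta)$, and the transition at $mp=n$ is $(p\log p)^{1/3}$ snapshots wide. Our analysis is for noiseless Gaussian sensing. Outside the regime of Theorem 1, we give the order of the error but not its constant.

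## Appendix A: Proof of Proposition 1

Fix $\eta>0$ and an estimator $\hat x(A,y)$, which we may take in the unit ball. Partition $\mathbb R$ into $M$ intervals such that, with probability at least $1-\eta$, no two projections of one sensor share an interval. Let $b\in[M]^{m\times p}$ record the intervals that are hit. When $b$ has no such collision, it determines $\pi$.

For an $N$-element set $F\subset\mathbb N$, let $y(F,\pi)$ give sensor $i$ the $i$-th run of $p$ consecutive elements of $F$, in the order prescribed by $\pi$. Let $U$ have i.i.d. entries uniform on $[0,\frac12]$. For each collision-free $b$ of positive probability, set
$$\ell(F,b):=\mathbb E\big[\|\hat x(A,y(F,\pi)+U)-x\|^2\,\big|\,b\big]\in[0,4].$$
Colour $F$ by this finite list, rounded down to multiples of $\eta$. By Ramsey's theorem, there is a set $H$ of $mM$ integers whose $N$-element subsets all have the same colour. Write $h_{i,1}<\dots<h_{i,M}$ for its $i$-th run.

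On the $k$-th interval, let $\psi_i(t):=h_{i,k}+U'_{i,k}+\delta\arctan t$, with $\delta>0$ and $U'_{i,k}$ i.i.d. uniform on $[0,\frac12]$. These responses are strictly increasing and independent of $(A,x)$.

Given $(A,x)$ with $b$ collision-free, the law of $y$ converges in total variation, as $\delta\to0$, to that of $y(F_b,\pi)+U$ for some $F_b\subset H$. Fix an $N$-element set $F_0\subset H$. The worst-case risk is then at least
$$\sum_b\mathbb P(b)\,\ell(F_b,b)\ge\sum_b\mathbb P(b)\,\ell(F_0,b)-\eta\ge\mathcal E_0^2-5\eta.$$
The last inequality holds because $\hat x(A,y(F_0,\pi)+U)$ is a randomised function of $(A,\pi)$. ∎

## Appendix B: Proof of Proposition 2

Fix $v$ and put $Q:=(S+DD^\top)^{-1}$, $\mu:=QDv$ and $Y:=Vv=v-D^\top\mu$. Then
$$DY=S\mu,\qquad v^\top Vv=\|Y\|^2+\mu^\top S\mu.\tag{6}$$
Write $S=WW^\top$, where the columns of $W$ are the vectors $u_I/\sqrt{|I|+3}$, extended by zero. If $Dh=W\tau$, then
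$$2\langle v,h\rangle=2\langle Y,h\rangle+2\langle W^\top\mu,\tau\rangle\le v^\top Vv+\|h\|^2+\|\tau\|^2,$$
which is (5).

Assume first that $D$ has full row rank. Then $Y$ is a smooth function of $X$ whose derivatives grow polynomially. For $j\in I$ we have $(DY)_j=u_js_I$, where $s_I:=\langle u_I,\mu_I\rangle/(|I|+3)$. Consequently $(D\nabla_YY)_j=u_j(s_I^2+\nabla_Ys_I)$.

Both $Y$ and $\nabla_YY$ are therefore tangent to every wall, and integration by parts produces no boundary terms. With $\delta Y:=\langle X,Y\rangle-\operatorname{div}Y$, it gives $\mathbb E[f\,\delta Y]=\mathbb E\nabla_Yf$ and $\mathbb E\,\delta(\nabla_YY)=0$. Direct differentiation shows that $\nabla_Y\delta Y=\|Y\|^2+\delta(\nabla_YY)+\mathrm{tr}[(\nabla Y)^2]$. Taking $f=\delta Y$ yields
$$\mathbb E(\delta Y)^2=\mathbb E\big[\|Y\|^2+\mathrm{tr}[(\nabla Y)^2]\big].\tag{7}$$

The Jacobian is $\nabla Y=D^\top QFD$, where $F$ has diagonal blocks $s_I\mathrm{Id}+u_I\mu_I^\top/(|I|+3)$. Hence $\mathrm{tr}[(\nabla Y)^2]=\mathrm{tr}[(F\Pi)^2]$ with $\Pi:=\mathrm{Id}-SQ$. Both factors preserve the range of $W$, since
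$$FW=W\,\mathrm{diag}(2s_I),\qquad \Pi W=W(\mathrm{Id}-W^\top QW).$$
As $0\preceq W^\top QW\preceq\mathrm{Id}$, this range contributes at most $4\sum_Is_I^2$ to the trace. On the quotient space, $\Pi$ is the identity and $F$ has eigenvalues $s_I$ with multiplicities $|I|-1$. Altogether,
$$\mathrm{tr}[(\nabla Y)^2]\le\sum_I(|I|+3)s_I^2=\mu^\top S\mu.$$

By (6) and (7), $\mathbb E(\delta Y)^2\le\mathbb E\,v^\top Vv$. For $f=\langle v,X-\mathbb EX\rangle$ we have $\mathbb E[f\,\delta Y]=\mathbb E\,v^\top Vv$. Cauchy–Schwarz now gives $\mathrm{Var}\langle v,X\rangle\ge\mathbb E\,v^\top Vv$.

For general $D$, apply this to $[D,\ \eta\,\mathrm{Id}]$, keep the upper left block, and let $\eta\to0$. Dominated convergence applies because $0\preceq V\preceq\mathrm{Id}$. ∎

## Appendix C: Proof of Proposition 3

**Blocks.** Consider one sensor, with order statistics $z_1<\dots<z_p$, and let $\zeta_j:=\Phi^{-1}(j/(p+1))$. Define $T$ by $p\vartheta\phi(T)=T$. Then $T\to\infty$, $T/\vartheta\sim\kappa(\vartheta)$ and $\vartheta T\to0$.

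Fix $K>2$. Starting at $-T$, place $\lfloor2T/(K\vartheta)\rfloor$ consecutive intervals of length $K\vartheta$. A *block* is the set of ranks $j$ with $\zeta_j$ in one interval. The density $\phi$ is asymptotically constant there, so the block has size $b\sim pK\vartheta\phi(\zeta_j)\ge KT$. By Mills' inequality, only $O(1/\vartheta+T)=o(T/\vartheta)$ ranks lie in no block.

We claim that, uniformly over blocks and over $j<l$ in a block, with $d:=l-j$,
$$\mathbb E(z_l-z_j)=K\vartheta\Big(\frac db+o(1)\Big),\qquad b\,\mathrm{Var}(z_l-z_j)=K^2\vartheta^2\Big(\frac db+o(1)\Big).\tag{8}$$

The density of $(z_j,z_l)$ at $s<t$ is proportional to
$$\Phi(s)^{j-1}\,(\Phi(t)-\Phi(s))^{d-1}\,\Phi(-t)^{p-l}\phi(s)\phi(t).$$
By Prékopa's theorem, $(\Phi(t)-\Phi(s))/(t-s)=\int_0^1\phi(s+r(t-s))\,dr$ is log-concave. By the same theorem, $z_l-z_j$ has density $w^{d-1}g(w)$ with $g$ log-concave. Any such variable has variance at most its squared mean divided by $d$ [14], so
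$$\mathrm{Var}(z_l-z_j)\le\big(\mathbb E(z_l-z_j)\big)^2/d.\tag{9}$$

Now take any sequence of blocks and pairs with $d\to\infty$. By symmetry, assume that the block starts at a rank at most $(p+1)/2$. Mills' inequality gives $b/j=O(\vartheta T)=o(1)$.

Represent $z_j=\Phi^{-1}(\Gamma_j/\Gamma_{p+1})$, where $\Gamma_j$ are the partial sums of i.i.d. standard exponential variables. The logarithmic derivative of $(\Phi^{-1})'$ at $u$ is at most $1/\min(u,1-u)$ in modulus. Writing an increment of $\Phi^{-1}$ as the integral of its derivative therefore gives
$$z_l-z_j=(\zeta_l-\zeta_j)\,\frac{\Gamma_l-\Gamma_j}{d}\,\big(1+O_P(j^{-1/2})\big),\qquad \zeta_l-\zeta_j\sim K\vartheta d/b.$$
By (9), $z_l-z_j$ divided by its mean tends to one in probability. The mean is thus asymptotic to $K\vartheta d/b$, and (9) bounds the variance by $(1+o(1))\,d(K\vartheta/b)^2$. Since $d=o(j)$, the central limit theorem and Fatou's lemma give the matching lower bound.

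For $d\le b^{1/4}$, enlarge the pair to distance $\lceil b^{1/4}\rceil$ to bound its mean, and then use (9). This proves (8).

**Part (i).** For any orthonormal basis, concavity gives $\mathrm{df}(\vartheta)\le\sum_v\sigma_v^2/(\sigma_v^2+\vartheta^2)$, where $\sigma_v^2:=\mathrm{Var}\langle v,z\rangle$. Outside the blocks, use coordinate vectors. On each block, use the constant unit vector and the cosines
$$v_r(j)=\sqrt{2/b}\,\cos\big(\pi r(j-\tfrac12)/b\big),\qquad 1\le r<b.$$
A vector with zero sum satisfies $\sigma_v^2=-\frac12\sum_{j,l}v_jv_l\mathrm{Var}(z_l-z_j)$. Hence (8) gives $\sigma_{v_r}^2/\vartheta^2\to(K/\pi r)^2$ for fixed $r$. It also gives
$$\sum_{r\ge1}\frac{\sigma_{v_r}^2}{\vartheta^2}=\frac1{2b\vartheta^2}\sum_{j,l}\mathrm{Var}(z_l-z_j)\to\frac{K^2}6=\sum_{r\ge1}\Big(\frac K{\pi r}\Big)^2,$$
which controls the terms with large $r$. Each block thus contributes at most $1+s_K+o(1)$, where
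$$s_K:=\sum_{r\ge1}\frac1{1+(\pi r/K)^2}\in\Big[\frac K2-1,\frac K2\Big].$$
There are $(2+o(1))\kappa(\vartheta)/K$ blocks per sensor. Letting $K\to\infty$ proves (i).

**Part (ii).** Split the gaps inside each block into $M$ consecutive groups whose sizes differ by at most one, with $M$ fixed. Make every other gap a singleton.

Consider the vectors $v\in\mathcal L$ that are supported in one block and vanish at its ends. They are determined by their values at the $M-1$ interior cuts. Identify these values with a piecewise linear function $f$ on the uniform mesh of $[0,1]$, with $f(0)=f(1)=0$.

By (8) and monotonicity, the order statistics of the block, shifted and divided by $K\vartheta$, approach equally spaced points uniformly in probability. Hence, in probability,
$$\|v\|^2/b\to\int_0^1f^2,\qquad \vartheta^2J(v)/b\to K^{-2}\int_0^1(f')^2.$$
As $M\to\infty$, the eigenvalues of the second limiting form relative to the first tend to $(\pi r/K)^2$, by the min–max principle. Thus, for large $M$ and with probability tending to one, the block carries an orthonormal family with $\sum_v(1+\vartheta^2J(v))^{-1}\ge K/2-2$.

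By Markov's inequality, this holds for all but a vanishing fraction of the blocks of all sensors. Different blocks have disjoint supports. By convexity, $\mathrm{tr}(\mathrm{Id}+\vartheta^2J)^{-1}$ is at least the sum over all these families. Taking $K$ large proves (ii). ∎

## Appendix D: Proof of Theorem 1

Equation (2) implies $\theta\to0$ and $p\theta\to\infty$. Write $\kappa:=\kappa(\theta)$. Then
$$N-n+n\theta^2=m\kappa,\qquad \Delta:=m\kappa+n\theta^2\ge c\,mp^{1/3}.$$
In particular, $Ne^{-c\Delta}=o(\theta^2)$.

Passing to subsequences, we may assume either $\theta\le p^{-1/4}$ or $\theta>p^{-1/4}$. In the second case $m\kappa=o(n\theta^2)$. In both cases, for every fixed $a>0$,
$$\mathrm{df}(a\theta)\le m\kappa/a+o(\Delta).\tag{10}$$
Indeed, apply Proposition 3(i) at $a\min\{\theta,p^{-1/4}\}$ and use that $\mathrm{df}$ decreases.

Both bounds use the leave-one-out identity of random matrix theory [15]. Let $R=(\lambda\,\mathrm{Id}+\sum_kw_kg_kg_k^\top)^{-1}$ on $\mathbb R^r$, with $w_k\ge0$, and let $R_k$ omit the $k$-th term. Then
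$$r-\lambda\,\mathrm{tr}R=\sum_k\frac{w_k\,g_k^\top R_kg_k}{1+w_k\,g_k^\top R_kg_k},\qquad 0\le\mathrm{tr}R_k-\mathrm{tr}R\le\frac1\lambda.\tag{11}$$

### D.1 Lower bound

Changing the sign of the component of $x$ in $\ker B$ leaves the data unchanged. Therefore $\mathcal E_0^2\ge1-N/n$. This settles the case $\theta>p^{-1/4}$, where $\theta^2\sim1-N/n$.

Otherwise, fix $a\in(0,1)$. Choose $\eta>0$ with $\eta<1-a^2$ and $(1-2\eta)/a>1+\eta$. Proposition 3(ii) provides a partition for which, with probability tending to one,
$$\mathrm{tr}(\mathrm{Id}+a^2\theta^2J)^{-1}\ge(1-2\eta)\,m\kappa/a.\tag{12}$$
The dimension $L$ of $\mathcal L$ is almost surely constant and at least this trace. Hence $r:=n-1-N+L\ge1$ eventually.

Let $X=\varrho x$ be standard Gaussian, with $\varrho=\|X\|$. Given $(A,\pi)$, it is a Gaussian vector conditioned on $DX>0$, where $D=\partial B$. Almost surely $\mathcal L+\mathrm{range}\,G=\mathbb R^N$, so $S+DD^\top$ is invertible and Proposition 2 applies.

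The space $E:=\{h\perp x:Gh\in\mathcal L\}$ has dimension $r$, and it depends on $G$ only through the projection of $G$ on $\mathcal L^\perp$. Given $z$ and that projection, the restriction $\Gamma:E\to\mathcal L$ of $G$ is standard Gaussian. Set
$$\lambda:=n+\eta\Delta/\theta^2\ge(1+\eta)n,\qquad R:=(\lambda\,\mathrm{Id}+\Gamma^\top J\Gamma)^{-1}.$$
For $h\in E$, the last sum in (5) equals $J(Gh)/\varrho^2$. Maximising over $h\in E$ shows that $V\succeq\varrho^2R$ whenever $\varrho^2\le\lambda$, with $R$ extended by zero.

The radius $\varrho$ is independent of $(x,A,\pi)$. Thus $\mathrm{Cov}(X|A,\pi)$ and $n\,\mathrm{Cov}(x|A,\pi)$ agree on a hyperplane orthogonal to $\mathbb E[x|A,\pi]$. Taking traces on this hyperplane and using $\|R\|\le1/\lambda$, we get
$$\mathcal E_0^2\ge\frac{\mathbb E[\varrho^2;\varrho^2\le\lambda]}{n}\ \mathbb E\Big(\mathrm{tr}R-\frac1\lambda\Big)_+\ge(1-o(1))\,\mathbb E\Big(\varepsilon-\frac2\lambda\Big)_+,\tag{13}$$
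where $\varepsilon:=\mathbb E[\mathrm{tr}R\,|\,z]+1/\lambda$.

Apply (11) in an eigenbasis of $J$, followed by Jensen's inequality given $z$. This yields
$$\mathrm{tr}(\mathrm{Id}+\varepsilon J)^{-1}\le N-n+\lambda\varepsilon.$$
If (12) holds and $\varepsilon\le a^2\theta^2$, then
$$\frac{1-2\eta}{a}\,m\kappa\le m\kappa-(1-a^2)n\theta^2+\eta\Delta,$$
contrary to the choice of $\eta$. So $\varepsilon>a^2\theta^2$ with probability tending to one. Since $1/\lambda=o(\theta^2)$, (13) and Proposition 1 give $\liminf\mathcal E/\theta\ge a$. Let $a\uparrow1$.

### D.2 Upper bound

Put $\tilde G:=\Lambda^{1/2}G$, and now let $R:=(n\,\mathrm{Id}+\tilde G^\top\tilde G)^{-1}$ on $x^\perp$. Let $s_1,\dots,s_{N-1}$ be the eigenvalues of $P\Sigma P$ on $\bar z^\perp$. By interlacing, $\sum_ks_k/(s_k+\vartheta^2)\le\mathrm{df}(\vartheta)$. In the corresponding eigenbasis, (11) reads
$$N-n+n\,\mathrm{tr}R=\sum_k\frac{s_k}{s_k+g_k^\top R_kg_k},\tag{14}$$
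with independent standard Gaussian vectors $g_k$.

**Step 1: for each $k$, $\|R_k\|\le C\theta^2/\Delta$ with probability at least $1-Ce^{-c\Delta}$.**

If $n\theta^2\ge\Delta/4$, this follows from $\|R_k\|\le1/n$. Otherwise $N-n\ge\Delta/2$. Delete row $k$ and all rows with $s_l>100\,\theta^2$. By (10) with $a=10$, at most $\Delta/4$ rows are deleted. The remaining variances form a diagonal matrix $S_1$ with $\|S_1\|\le100\,\theta^2$ and $\mathrm{tr}S_1\le C\theta^2\Delta$.

The remaining Gaussian matrix $G_1$ has at least $\Delta/4$ more rows than columns. Let $W:=(G_1^\top G_1)^{-1/2}$ and $U:=G_1W$, so that $U$ is a uniform orthonormal frame independent of $W$. The Gauss–Markov inequality gives
$$R_k\preceq(G_1^\top S_1^{-1}G_1)^{-1}\preceq WU^\top S_1UW.$$
The tail bounds for Gaussian pseudo-inverses [16, Prop. 10.4] give $\|W\|_F^2\le CN/\Delta$ and $\|W\|^2\le CN/\Delta^2$, with probability at least $1-Ce^{-c\Delta}$. Fix such a $W$.

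A fresh Gaussian matrix $Z$ with polar factor $U$ satisfies $\mathbb E[Z|U]=\nu U$ with $\nu\ge c\sqrt N$. Jensen's inequality, Chevet's inequality and Gaussian concentration therefore bound the $L^\Delta$ norm of $\|S_1^{1/2}UW\|$ by
$$\frac C{\sqrt N}\Big(\|S_1^{1/2}\|\|W\|_F+\|S_1^{1/2}\|_F\|W\|+\sqrt\Delta\,\|S_1^{1/2}\|\|W\|\Big)\le\frac{C\theta}{\sqrt\Delta}.$$
Markov's inequality completes this step.

**Step 2: for fixed $a>1$, $\mathbb P(\mathrm{tr}R>a^2\theta^2)=o(\theta^2)$.**

Fix $a'\in(1,a)$. Given $R_k$, the lower tail of a Gaussian quadratic form satisfies
$$\mathbb P\big(g_k^\top R_kg_k\le(1-\eta)\,\mathrm{tr}R_k\big)\le\exp\big(-\eta^2\,\mathrm{tr}R_k/(4\|R_k\|)\big).$$
Recall that $\mathrm{tr}R_k\ge\mathrm{tr}R$. By Step 1, outside an event of probability $CNe^{-c\Delta}$, the inequality $\mathrm{tr}R>a^2\theta^2$ forces $g_k^\top R_kg_k\ge a'^2\theta^2$ for all $k$. Then (14) and (10) give
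$$m\kappa+(a^2-1)n\theta^2\le m\kappa/a'+o(\Delta),$$
which is eventually impossible.

**Step 3: the error of Algorithm 1.**

Sorting is $1$-Lipschitz, so $z$ satisfies Gaussian concentration and $\Sigma\preceq\mathrm{Id}$. Hence $\mathrm{tr}\,\Sigma\le2\,\mathrm{df}(\theta)=o(N)$, and $\|\bar z\|^2=N-\mathrm{tr}\,\Sigma\sim n$.

Condition on a $\tilde G$ with $\mathrm{tr}R\le a^2\theta^2$. The vector $\tilde z:=\Lambda^{1/2}z$ is centred, with identity covariance on $\bar z^\perp$. By (3),
$$\xi_0=sx+\gamma,\qquad s:=\langle z,\bar z\rangle/\|\bar z\|^2,\qquad\gamma:=G^\top\bar z/\|\bar z\|^2.$$
The vector $\gamma$ is centred Gaussian on $x^\perp$, has covariance $\mathrm{Id}/\|\bar z\|^2$, and is independent of $(z,\tilde G)$. Define
$$\beta:=R\tilde G^\top\tilde z,\qquad\omega:=n+\tilde z^\top(\mathrm{Id}-\tilde GR\tilde G^\top)\tilde z,\qquad\alpha:=s-\langle\beta,\gamma\rangle.$$
Block elimination in step 3 of the algorithm gives
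$$\omega\,\xi=\alpha(x-\beta)+\omega R\gamma.\tag{15}$$

We have $\mathbb E\|\beta\|^2=\mathrm{tr}(R-nR^2)$ and $\mathbb E(\omega-n)=N-n+n\,\mathrm{tr}R=o(n)$. Moreover, $\sqrt{\omega-n}$ is a seminorm of the log-concave vector $z$. By Borell's lemma its $L^4$ norm is at most $C$ times its $L^2$ norm, so $\mathbb E\omega^2\sim n^2$. Since $n\,\mathrm{tr}R^2\le\mathrm{tr}R$, it follows that
$$\mathbb E\|\omega R\gamma\|^2=(1+o(1))\,n\,\mathrm{tr}R^2,\qquad\mathbb E\|\omega R\gamma-\beta\|^2\le(1+o(1))\,\mathrm{tr}R.$$

Fix $\eta\in(0,\frac12)$. Concentration for $s$ and Chebyshev's inequality for $\langle\beta,\gamma\rangle$ give
$$\mathbb P(|\alpha-1|>\eta)\le2e^{-c\eta^2N}+\frac{C\theta^2}{\eta^2N}=o(\theta^2).$$
When $|\alpha-1|\le\eta$, (15) gives $\|\hat x-x\|\le\|\omega R\gamma-\beta\|+2\eta\|\omega R\gamma\|$. On all exceptional events the error is at most $2$. Therefore
$$\limsup\ \theta^{-1}\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\le a(1+2\eta).$$
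Let $a\downarrow1$ and $\eta\downarrow0$. ∎

## Appendix E: Proofs of Proposition 4 and Theorem 2

**Proposition 4.** The lower bound is the usual cell count, as in [8]. Given $A$, the $M=m\binom p2$ comparison hyperplanes cut the sphere into at most $2\sum_{k<n}\binom{M-1}k\le(C\max\{1,M/n\})^{n-1}$ cells. A ball of radius $\epsilon$ covers at most a fraction $(C\epsilon)^{n-1}$ of the sphere. Every function of $(A,\pi)$ thus errs by at least $c\min\{1,n/M\}$ with probability at least $\frac12$. Now apply Proposition 1.

For the upper bound, let $Cn/(mp^2)\le\epsilon\le1/p$ and place $\lfloor1/\epsilon\rfloor$ disjoint intervals of length $\epsilon$ in $[0,1]$. A given sensor has at least two projections in a given interval with probability at least $c(p\epsilon)^2$. These indicators are negatively associated, so Chernoff's bound applies [17]. With probability at least $1-e^{-cmp^2\epsilon}$, we obtain $k\ge cmp^2\epsilon$ disjoint pairs of readings, each from a single sensor, whose projections differ by some $u_j\in(0,\epsilon]$.

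Write $\hat x=tx+h$ with $h\perp x$. Consistency gives $tu_j+\sqrt2\langle g_j,h\rangle\ge0$, where the $g_j$ are independent standard Gaussian vectors. Since $k\ge Cn$, symmetrisation, contraction and Gaussian concentration show that
$$\frac1k\sum_j\max\{-\langle g_j,h\rangle,0\}\ge c\|h\|\quad\text{for all }h\perp x,$$
with probability at least $1-Ce^{-ck}$. On this event $t>0$ and $\|h\|\le C\epsilon$.

Hence $\mathbb P(\|\hat x-x\|>C\epsilon)\le Ce^{-cmp^2\epsilon}$. Integrating bounds the risk by $C(n/(mp^2))^2+Ce^{-cN}$. The last term is absorbed because $n/(mp^2)\ge N^{-2}$. ∎

**Theorem 2.** Suppose that the ratio of the two sides tends to $0$ or $\infty$ along a sequence. We may assume that $N/n\to\alpha\in[0,\infty]$ and that $p$ is constant or tends to infinity. We rule out each case.

- If $\alpha=\infty$, both sides are of order $n/(mp^2)$ by Proposition 4.
- If $\alpha<1$, or if $\alpha<\infty$ and $p$ is constant, both sides are of order one. This follows from $1-N/n\le\mathcal E^2\le1$ and Proposition 4.
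- If $\alpha=1$ and $p\to\infty$, write (2) as $(n/m)\theta^2+q=\kappa(\theta)$. In the three ranges of the statement it gives $p\theta^2\asymp|q|$, $p\theta^2\asymp q_*$ and $\kappa(\theta)\asymp q$, respectively. Theorem 1 then yields the stated orders.
- If $1<\alpha<\infty$ and $p\to\infty$, the stated order is $1/p$, and Proposition 4 gives the lower bound. Suppose that $w:=p\,\mathcal E\to\infty$, and note that $w\le p$. The minimax error is non-decreasing in $n$, since one may pad $x$ with zeros and simulate the extra Gaussian coordinates. Increase $n$ to $m\lfloor p-p/\sqrt w\rfloor$. Theorem 1 then gives $w\le C\sqrt{w\log w}$, a contradiction. ∎
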